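# A sharp dimension threshold for root-$n$ estimation of the explained Gini coefficient with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The explained Gini coefficient, a measure of inequality of opportunity, is the Gini coefficient of the conditional mean in a monotone single-index model. We study its minimax rate when the number $p$ of covariates is proportional to the sample size $n$. The covariates are Gaussian with unknown mean and covariance, the response has moments of at most lognormal growth, and its linear regression on the covariates has population $R^2\ge r>0$. Neither sparsity nor smoothness of the link is assumed. If $p/n\to\gamma<r$, a closed-form estimator is $\sqrt n$-consistent, although it uses an inconsistent index. If $r<\gamma<1$, no estimator is uniformly $\sqrt n$-consistent, and we find the exact exponent of the minimax rate. With a known covariate distribution, the threshold is $2r/(2-r)$. In contrast, for every $\gamma>0$, neither the mean log deviation nor any other generalised entropy index has a polynomial minimax rate. For $\gamma<r$, we give asymptotically exact confidence intervals when the response depends on the covariates only through the index. We also obtain the $\sqrt n$ rate for $\gamma<r$ with independent, standardised and bounded covariates, a bounded response and diffuse weights.

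**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 62G20, 62P20.

**Keywords and phrases:** Gini coefficient, inequality of opportunity, Lorenz regression, minimax rate, proportional asymptotics, single-index models.

## 1. Introduction

Let $Y\ge0$ be an economic outcome with mean $\mu$ and variance $\sigma^2$, and let $X\in\mathbb R^p$ be a vector of covariates. We write $V[\cdot]$ for a variance and $C[\cdot,\cdot]$ for a covariance. The Lorenz regression of Heuchenne and Jacquemain [12] is built on the single-index model

$$E[Y|X]=H(Z),\qquad Z:=(X-E[X])^\intercal\theta_0,\tag{1}$$

where $H$ is an unknown increasing function. We normalise $\theta_0$ so that $V[Z]=1$. The explained Gini coefficient is the Gini coefficient of $H(Z)$. When $Z$ has a continuous distribution function $F_Z$, it equals

$$\mathrm{Gi}_{Y,X}=\frac{2C[Y,F_Z(Z)]}{\mu}.\tag{2}$$

If the covariates are circumstances beyond individual control, (2) measures inequality of opportunity (IOP).

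Anyone who estimates IOP has to decide how many circumstances to include. Leaving some out lowers the target, while including many inflates the estimate through overfitting [4]. Jacquemain, Heuchenne and Pircalabelu [13] address overfitting with a SCAD penalty and prove that the resulting estimator of (2) is asymptotically normal. Their simulations include Gaussian designs with $p/n=0.2$ and $p/n=1.2$, but their theory keeps $p$ fixed. Escanciano and Terschuur [9] allow general machine learning first steps, provided that these converge to $E[Y|X]$. Neither result applies when many circumstances have small effects and the estimated index remains noisy.

In this paper, we determine how many covariates can be included before $\sqrt n$ estimation is lost. Let $X$ be Gaussian with unknown covariance, let $p/n\to\gamma\in(0,1)$, and suppose that the linear regression of $Y$ on $X$ has population $R^2\ge r$. Under a moment condition on $Y$, the minimax rate is $n^{-1/2}$ for $\gamma<r$. For $\gamma>r$ it is $n^{-\kappa+o(1)}$, with an explicit $\kappa\in(0,1/2)$.

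The choice of inequality index matters here. Much of the IOP literature uses the mean log deviation [10]. In the same model, no generalised entropy index has a polynomial minimax rate, however small $\gamma>0$ is.

Several earlier results are close to ours. Signal strength and related quantities can be estimated without a consistent estimator of the weights [7, 22, 16, 6]. These papers concern linear predictors or known links, whereas (2) depends on the whole of an unknown link. For unknown links, Bellec [1] estimates the error of a fitted index from the data. Sawaya, Uematsu and Imaizumi [20] treat the fitted index as a noisy measurement of $Z$ and recover a smooth link by deconvolution, at a logarithmic rate. We share their errors-in-variables viewpoint. It is also known that sufficiently smooth functionals can be deconvolved at a parametric rate [21, 5]. In our problem the noise level is not given, since it depends on how the index is fitted. The main task is therefore a matching lower bound over all procedures that use the full data. To our knowledge, the thresholds, the exponent and the separation between the indices are new.

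Section 2 states the minimax results and Section 3 presents the estimators. Section 4 considers non-Gaussian covariates, and Section 5 discusses limitations. The proofs are gathered in Appendices A to C.

## 2. The minimax rate of the explained Gini coefficient

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The letter $\xi$ denotes a standard normal variable that is independent of everything else. Set

$$\tilde Y:=Y-\mu,\qquad b:=C[Y,Z],\qquad R^2:=b^2/\sigma^2 .$$

Fix $r\in(0,1)$ and $M\ge20$. We work under three regularity conditions.

- **(RC1)** $X$ is Gaussian with an invertible covariance matrix $\Sigma$, and (1) holds with $H$ strictly increasing.
- **(RC2)** $Y\ge0$, $0<\sigma\le M\mu$, and $E[|\tilde Y|^k]^{1/k}\le M^k\sigma$ for all integers $k\ge3$.
- **(RC3)** $R^2\ge r$.

Under (RC1), $F_Z=\Phi$ and $R^2$ is the coefficient of determination of the linear regression of $Y$ on $X$. The link may be discontinuous, and the law of the noise may depend on all of $X$. Every lognormal response satisfies (RC2) for some $M$.

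Let $\mathcal P_n$ be the set of laws of $(X,Y)$ that satisfy (RC1)–(RC3) with $p=p_n$ covariates. Let $\mathcal P_n^\circ$ be the subset on which $X\sim N(0,I)$. It represents the case of a known covariate distribution. Fix $\alpha\in(0,1/2)$. The minimax error of a functional $\Theta$ over a class $\mathcal Q$ is

$$\delta_n(\Theta,\mathcal Q):=\inf\Big\{\delta>0:\ \inf_{\hat\Theta}\sup_{P\in\mathcal Q}P\big(|\hat\Theta-\Theta(P)|>\delta\big)\le\alpha\Big\},$$

where $\hat\Theta$ ranges over all estimators based on $n$ i.i.d. observations, including randomised ones.

The rate depends on $(\gamma,r)$ through one number. For $\gamma<1$, define

$$q(\gamma,r):=\frac{r(1-\gamma)}{r(1-\gamma)+\gamma(1-r)}.\tag{3}$$

For $\gamma>0$, let $q^\circ(\gamma,r)$ be the unique root in $(0,1)$ of

$$\gamma q(1-rq)=r(1-q).\tag{4}$$

When $R^2=r$, these are the limiting squared correlations between $Z$ and the indices fitted by least squares and by ridge regression. Finally, for $0<q\le1/2$, let

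$$\kappa(q):=\frac{\operatorname{artanh}\{1/(2s)\}}{\operatorname{artanh}(s)},\qquad s:=\sqrt{1-q^2}.\tag{5}$$

This function is continuous and increases from $\kappa(0+)=0$ to $\kappa(1/2)=1/2$.

**Theorem 2.1.** *Let $p/n\to\gamma>0$. Take either $(\mathcal Q_n,q_*)=(\mathcal P_n,q(\gamma,r))$ with $\gamma<1$, or $(\mathcal Q_n,q_*)=(\mathcal P_n^\circ,q^\circ(\gamma,r))$.*

1. *If $q_*>1/2$, then $\delta_n(\mathrm{Gi}_{Y,X},\mathcal Q_n)\asymp n^{-1/2}$.*
2. *If $q_*\le1/2$, then $\delta_n(\mathrm{Gi}_{Y,X},\mathcal Q_n)=n^{-\kappa(q_*)+o(1)}$.*

*The condition $q_*>1/2$ reads $\gamma<r$ for $\mathcal P_n$, and $\gamma<2r/(2-r)$ for $\mathcal P_n^\circ$.*

For example, take $r=0.2$ and an unknown covariance. The $\sqrt n$ rate holds with more than five observations per covariate. The exponent drops to about $0.36$ at $\gamma=0.3$, to $0.25$ at $\gamma=0.5$ and to $0.16$ at $\gamma=0.8$. Knowing the covariate distribution only moves the threshold from $0.2$ to $0.22$.

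Irrelevant covariates can be simulated, so $\delta_n$ is nondecreasing in $p$. Letting $\gamma\uparrow1$ in the theorem then shows that no polynomial rate holds over $\mathcal P_n$ when $\gamma\ge1$.

We now consider the explained generalised entropy indices

$$\mathrm{GE}_d:=E[\varphi_d(H(Z)/\mu)],\qquad \varphi_d''(x)=x^{d-2},\quad\varphi_d(1)=0,\quad d\in\mathbb R.$$

The values $d=0,1,2$ give the mean log deviation, the Theil index and half the squared coefficient of variation. Let $\mathcal P_n^{\circ\circ}$ be the subset of $\mathcal P_n^\circ$ on which $|\log(H(z)/\mu)|\le1+|z|$ for all $z$. Each index is uniformly bounded on this subset.

**Theorem 2.2.** *Let $p/n\to\gamma>0$. For every $r\in(0,1)$ and $d\in\mathbb R$, we have $\delta_n(\mathrm{GE}_d,\mathcal P_n^{\circ\circ})\ge n^{-o(1)}$.*

Rapid oscillations of the link are hidden by the error in the index. A strictly convex index responds to their squared amplitude. The Gini coefficient integrates them against the smooth function $\Phi$ and barely changes.

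## 3. The disattenuated Lorenz estimator

From now on, $q_*(\gamma,r)$ stands for $q(\gamma,r)$ or $q^\circ(\gamma,r)$, according to the class considered.

### 3.1. Estimation and inference below the threshold

Let $W$ be a standardised linear index whose correlation with $Z$ is $\sqrt q\in(0,1)$. Then $E[\Phi(W)|Z]=\Phi(Z\sqrt{q/(2-q)})$. The out-of-sample concentration index $2C[Y,\Phi(W)]/\mu$ is therefore strictly smaller than (2). If $q>1/2$, the classical formula for a Gaussian average of $\Phi$ gives

$$E\Big[\Phi\Big(\frac{W}{\sqrt{2q-1}}\Big)\Big|Z\Big]=\Phi(Z),\qquad\text{so that}\qquad \mathrm{Gi}_{Y,X}=\frac2\mu\, C\Big[Y,\Phi\Big(\frac W{\sqrt{2q-1}}\Big)\Big].\tag{6}$$

This identity holds for every link. Moreover, $q=C[Y,W]^2/b^2$, and $b^2$ can be estimated at the $\sqrt n$ rate. This leads to the following procedure.

**Algorithm 1.**

1. Fix $\eta\in(0,1)$. Split the data into a validation sample of size $m=\lfloor\eta n\rfloor$ and a training sample of size $N=n-m$. Write $\gamma_\eta:=\gamma/(1-\eta)$.
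2. Compute $\hat\beta$ and $\hat b^2$ on the training sample, whose total sum of squares is TSS.
   - For $\mathcal P_n$, we require $\gamma_\eta<1$. Let $\hat\beta$ be the least squares slope, with residual sum of squares RSS. Set $\hat b^2:=\mathrm{TSS}/(N-1)-\mathrm{RSS}/(N-p-1)$.
   - For $\mathcal P_n^\circ$, let $\hat\beta$ be the slope minimising $N^{-1}\sum_i(Y_i-\beta_0-X_i^\intercal\beta)^2+\nu\|\beta\|^2$, where $\nu=\gamma_\eta(1-r)/r$. Set $\hat b^2:=\|\hat C\|^2-p\,\mathrm{TSS}/N^2$, where $\hat C$ is the empirical covariance between $X$ and $Y$.
3. On the validation sample, standardise the values $X_i^\intercal\hat\beta$ empirically and call the results $\hat W_i$. With $\overline Y$ the validation mean, set $\hat q:=\{m^{-1}\sum_i(Y_i-\overline Y)\hat W_i\}^2/\hat b^2$.
4. Return

$$\widehat{\mathrm{Gi}}_{Y,X}:=\frac2{m\overline Y}\sum_{i=1}^m(Y_i-\overline Y)\,\Phi\Big(\frac{\hat W_i}{\sqrt{2\hat q-1}}\Big).\tag{7}$$

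Estimators are set to zero when they are undefined. The use of least squares under an unknown link is classical [18], and the second version of $\hat b^2$ is of the type studied in [7].

Conditionally on the training sample, let $W$ be the exact standardisation of $X^\intercal\hat\beta$ and let $\rho_N$ be its correlation with $Z$. Put $q_N:=\rho_N^2$ and $a:=(2q_N-1)^{-1/2}$. Define

$$D:=C[Y,\Phi(Z)],\qquad D_0:=aE[\tilde Y\phi(aW)],\qquad D_1:=aE[\tilde YW\phi(aW)],$$

$$\zeta:=\tilde Y\Big\{\Phi(aW)-\frac12-\frac D\mu\Big\}-D-D_0W+a^2D_1\Big\{\frac{W^2-1}2-2q_N\Big(\frac{\tilde YW}{b\rho_N}-1\Big)\Big\},$$

$$\Omega:=4b^2\sigma^2-10b^4+\frac{4b^2}{\rho_N^2}E[\tilde Y^2(W^2-1)]-\frac{4b^3}{\rho_N^3}E[\tilde Y(W^3-3W)]+\frac{2p(\sigma^2-b^2)^2}{N-p},$$

$$v_n^2:=\frac4{\mu^2}\Big\{\frac{E[\zeta^2]}m+\Big(\frac{a^2q_ND_1}{b^2}\Big)^2\frac\Omega N\Big\}.$$

Let $\hat v_n$ be the plug-in version of $v_n$. It uses validation averages, with $\hat W_i$, $\hat q$, $\hat b$ and $\overline Y\,\widehat{\mathrm{Gi}}_{Y,X}/2$ in place of $W_i$, $q_N$, $b$ and $D$.

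**Theorem 3.1.** *Assume (RC1)–(RC3) and $p/n\to\gamma>0$. Let $\hat\beta$ be any vector computed from the training sample such that $P(\rho_N\ge\rho_0)\to1$ for a constant $\rho_0>1/\sqrt2$. The vector of Step 2 has this property, uniformly over its class, if $q_*(\gamma_\eta,r)>1/2$.*

1. *We have $\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}=O_p(n^{-1/2})$, uniformly over any subclass on which the condition on $\rho_N$ holds uniformly.*
2. *Use the least squares version of $\hat b^2$. Suppose that $Y$ is independent of $X$ given $Z$, and that the law of $(Y,Z)$ does not depend on $n$. Suppose also that $\rho_N$ converges in probability to a constant, as it does for least squares. Then $(\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X})/\hat v_n\xrightarrow{d}N(0,1)$, and $\hat v_n$ is of order $n^{-1/2}$.*

In the setting of part 2, least squares thus yields an asymptotically exact normal interval whenever $\gamma<(1-\eta)R^2$. The theorem also covers a penalised first step such as that of [13], provided that it meets the conditions on $\rho_N$. That step need not be consistent or select the right covariates.

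### 3.2. Estimation above the threshold

For $q<1/2$ we replace (6) by an approximate identity. For any $q\in(0,1)$, define

$$T\psi(w):=E\big[\psi(\sqrt q\,w+\sqrt{1-q}\,\xi)\big].$$

We view $T$ as an operator from $L^2(dz)$ to $L^2(\phi)$, and write $\|\cdot\|_\phi$ for the norm of the latter space. Let $h_k$ be the orthonormal Hermite functions, with $h_0(x)=\pi^{-1/4}e^{-x^2/2}$. With $s=\sqrt{1-q^2}$, set

$$e_k(z):=s^{-1/4}h_k(z/\sqrt s),\qquad\tau:=\sqrt{\frac{1-s}{1+s}},\qquad\lambda:=\frac{2s-1}{2s+1},\qquad c_q:=\frac1{\sqrt{2\pi(1+s)}}.\tag{8}$$

For $q\le1/2$ we have $\kappa(q)=\log\lambda/(2\log\tau)$. Let $f:=(\Phi-1/2)\phi$ and $f_k:=\int fe_k$.

Fix $q_0<1/2$ and evaluate these objects at $q=q_0$. Define

$$g:=\sum_{k\le K}\frac{f_k}{c_q\tau^k}\,Te_k,\qquad K:=\Big\lceil\frac{\log n}{\log(1/\tau)}\Big\rceil .$$

We add noise to the fitted index to bring its squared correlation with $Z$ down to $q_0$. Let $\hat t:=\min\{1,(q_0/\hat q)^{1/2}\}$ and $\hat W_i^0:=\hat t\hat W_i+(1-\hat t^2)^{1/2}\xi_i$. The estimator is

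$$\widetilde{\mathrm{Gi}}_{Y,X}:=\frac2{m\overline Y}\sum_{i=1}^m(Y_i-\overline Y)\,g(\hat W_i^0).$$

**Proposition 3.2.** *Let $p/n\to\gamma>0$ and $0<q_0<\min\{1/2,q_*(\gamma_\eta,r)\}$. For every $\iota>0$, we have $\widetilde{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}=O_p(n^{-\kappa(q_0)+\iota})$, uniformly over the corresponding class.*

## 4. Non-Gaussian covariates

Circumstances are often discrete. The correction (6) remains accurate when the index aggregates many small independent effects.

- **(RC4)** The coordinates $X^j$ are independent, with mean $0$, variance $1$ and $|X^j|\le M$. Model (1) holds with $H$ nondecreasing and $\sum_j|\theta_{0,j}|^3\le M/\sqrt p$. Moreover, $0\le Y\le M$ and $\sigma\ge1/M$.

If $Z$ has atoms, $F_Z$ in (2) is the mid-distribution function. In (7), we now use the second version of $\hat b^2$, together with $\hat W_i=X_i^\intercal\hat C/\|\hat C\|$ and $\hat q=\hat b^2/\|\hat C\|^2$.

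**Theorem 4.1.** *Let $p/n\to\gamma\in(0,r)$ and choose $\eta$ such that $\gamma_\eta<r$. This version of (7) has error $O_p(n^{-1/2})$, uniformly over the laws satisfying (RC3) and (RC4).*

Some restriction on the design is necessary. Suppose that $X$ is the vector of indicators of $p$ equally likely types, so that (1) always holds with a linear link. Let $\mathcal T_n$ be the set of such laws with $0\le Y\le1$, $\sigma\ge1/4$ and $V[E[Y|X]]\ge r\sigma^2$.

**Proposition 4.2.** *If $p/n\to\gamma>0$, there is a constant $c>0$ such that $\delta_n(\mathrm{Gi}_{Y,X},\mathcal T_n)\ge c/(\log n)^2$ for large $n$.*

## 5. Discussion

With Gaussian covariates, $\sqrt n$ estimation of the explained Gini coefficient requires neither variable selection nor a consistent fit. It is enough that the fitted index capture more than half of the variance of the true index. Theorem 2.1 shows that, in the worst case, no procedure improves on the threshold reached by least squares or ridge regression.

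These are worst-case statements over a class defined by $R^2$. A particular distribution may allow a better first step, which Theorem 3.1 can then use. The lower bound for $\mathcal P_n$ relies on very ill-conditioned covariance matrices. Under a bound on the condition number, our results only place the threshold between $r$ and $2r/(2-r)$. At and above the threshold, the rate is determined up to a factor $n^{o(1)}$. We make no claim of efficiency for (7) and have not studied its finite-sample behaviour. Dependent non-Gaussian covariates remain to be treated.

## Appendix A: Properties of the estimators

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Stochastic orders are uniform over the class considered. By scale invariance, we take $\sigma=1$ in this appendix, so that $\mu\ge1/M$ and $\sqrt r\le b\le1$.

**Lemma A.1.** *Let $A$ be a random symmetric operator on a Euclidean space of dimension $d$, whose law is invariant under orthogonal conjugation. Put $A_0:=A-(\operatorname{tr}A/d)I$. Conditionally on the spectrum of $A$, and for fixed unit vectors $u$ and $v$,*

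$$P\big(|u^\intercal A_0v|>t\|A\|/\sqrt d\big)\le Ce^{-ct^2}.$$

*The compression of $A_0$ to a fixed subspace of dimension $j$ has norm $O_p(\|A\|\sqrt{j/d})$.*

*Proof.* On the unit sphere, $x\mapsto x^\intercal A_0x$ has mean zero and is $4\|A\|$-Lipschitz. Lévy's concentration inequality gives the case $u=v$, and polarisation gives the general case. The last claim follows from a union bound over a $1/4$-net with at most $9^j$ points. □

The limits in the next lemma are familiar in the linear model [8]. We check that they hold when only the conditional mean is restricted by (1).

**Lemma A.2.** *For both versions of Step 2, $\hat b^2=b^2+O_p(n^{-1/2})$ and $\rho_N\ge q_*(\gamma_\eta,r)^{1/2}-o_p(1)$. For least squares, $\rho_N^2=q(\gamma_\eta,R^2)+o_p(1)$.*

*Proof.* By equivariance, we may assume that $X\sim N(0,I)$ and that $Z$ is its first coordinate. Write the training design as $(\mathbf Z,\mathbf G)$. Let $\Pi$ be the projection on $\mathbf 1^\perp$ and let $S:=\Pi\mathbf G\mathbf G^\intercal\Pi/N$. Consider a spectral function $A$ of $S$ on $\mathbf 1^\perp$, extended by zero, with $\|A\|=O_p(1)$. We first show that

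$$\frac{\mathbf u^\intercal A\mathbf v}N=\frac{\operatorname{tr}A}{N-1}\,C[u,v]+O_p(n^{-1/2}),\qquad u,v\in\{Y,Z\}.\tag{9}$$

It suffices to prove that $\mathbf u^\intercal A_0\mathbf v=O_p(\sqrt N)$. Decompose $\mathbf Y-\mu\mathbf 1=\mathbf h+\boldsymbol\varepsilon$, where $\varepsilon_i=Y_i-H(Z_i)$. The operator $A$ is independent of $\mathbf Z$. For $\mathbf u,\mathbf v\in\{\mathbf Z,\mathbf h\}$, Lemma A.1 therefore gives

$$\mathbf u^\intercal A_0\mathbf v=O_p(\sqrt N),\qquad\sum_i(A_0\mathbf u)_i^4=O_p(N),\qquad\sum_i(A_0)_{ii}^2=O_p(1).$$

Given the design, the $\varepsilon_i$ are independent and centred, with variances $\sigma_i^2$. By (RC2), $\sum\sigma_i^4$ and $\sum\varepsilon_i^4$ are $O_p(N)$. Three terms involve $\boldsymbol\varepsilon$.

- The conditional variance of $\mathbf u^\intercal A_0\boldsymbol\varepsilon$ is $\sum_i\sigma_i^2(A_0\mathbf u)_i^2$, which is $O_p(N)$ by the Cauchy–Schwarz inequality.
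- The conditional variance of $\sum_{i\ne j}(A_0)_{ij}\varepsilon_i\varepsilon_j$ is at most $2\|A_0\|^2\sum_i\sigma_i^4=O_p(N)$.
- The sum $\sum_i(A_0)_{ii}\varepsilon_i^2$ is $O_p(\sqrt N)$, again by the Cauchy–Schwarz inequality.

This proves (9).

Let $A_1:=\nu(S+\nu)^{-1}$ and $A_2:=S(S+\nu)^{-2}$. For least squares, $\nu=0$ and we take limits. Then $A_1$ is a projection of rank $N-p$ and $A_2$ is the pseudo-inverse of $S$. Minimising first over the last $p-1$ coefficients yields

$$\hat\beta_1=\frac{\mathbf Z^\intercal A_1\mathbf Y}{\mathbf Z^\intercal A_1\mathbf Z+N\nu},\qquad\|\hat\beta_{-1}\|^2=\frac1N(\mathbf Y-\hat\beta_1\mathbf Z)^\intercal A_2(\mathbf Y-\hat\beta_1\mathbf Z).$$

The standard bounds on extreme singular values of Gaussian matrices show that $S$, $A_1$ and $A_2$ have norm $O_p(1)$. By the Marchenko–Pastur theorem, $\operatorname{tr}A_1/N$ tends to the positive solution $t$ of $1-t=\gamma_\eta t/(t+\nu)$, and $\operatorname{tr}A_2/N$ tends to $dt/d\nu$. In terms of $w:=t/(t+\nu)$, this derivative is $\gamma_\eta w^2/(1-\gamma_\eta w^2)$.

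For least squares, $w=1$. For ridge regression, $w=q^\circ(\gamma_\eta,r)$, because by (4) this value satisfies $1-\gamma_\eta w=(1-r)/(1-rw)>0$ and $(1-\gamma_\eta w)(1-w)/w=\nu$. Now (9) gives $\hat\beta_1=wb+o_p(1)$ and

$$\frac{1-\rho_N^2}{\rho_N^2}=\frac{\|\hat\beta_{-1}\|^2}{\hat\beta_1^2}=\frac{\gamma_\eta(b^{-2}-2w+w^2)}{1-\gamma_\eta w^2}+o_p(1).$$

The leading term decreases in $b^2$. By (3) or (4), its value at $b^2=r$ is $1/q_*(\gamma_\eta,r)-1$. This proves the claims on $\rho_N$.

For least squares, (9) gives

$$\mathrm{RSS}=\mathbf Y^\intercal A_1\mathbf Y-\frac{(\mathbf Z^\intercal A_1\mathbf Y)^2}{\mathbf Z^\intercal A_1\mathbf Z}=(N-p)(1-b^2)+O_p(\sqrt N).$$

For the second version, it gives

$$\|\hat C\|^2=(\mathbf Z^\intercal\Pi\mathbf Y/N)^2+\mathbf Y^\intercal S\mathbf Y/N=b^2+p/N+O_p(n^{-1/2}).$$

Since $\mathrm{TSS}/N=1+O_p(n^{-1/2})$, the claim on $\hat b^2$ follows. □

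*Proof of Theorem 3.1.* The statements on Step 2 come from Lemma A.2. We work on the event $\rho_N\ge\rho_0$, on which $a$ is bounded. Let $\mathbb P_m$ denote the validation average, and let $s_W$ be the empirical standard deviation of the $W_i$. Put $\hat a:=(2\hat q-1)^{-1/2}$. Up to errors $O_p(n^{-1})$,

$$s_W-1=\tfrac12\mathbb P_m(W^2-1),\qquad\frac{\hat a}a-1=-a^2(\hat q-q_N),$$

$$\frac{\hat q}{q_N}-1=2\Big(\frac{\mathbb P_m\tilde YW}{b\rho_N}-1\Big)-2(s_W-1)-\Big(\frac{\hat b^2}{b^2}-1\Big).\tag{10}$$

All these quantities are $O_p(n^{-1/2})$. Since $\Phi''$ is bounded and $E[\Phi(aW)]=1/2$, a Taylor expansion gives

$$\mathbb P_m(Y-\overline Y)\Phi(\hat a\hat W)=\mathbb P_m\tilde Y\{\Phi(aW)-\tfrac12\}-D_0\mathbb P_mW+D_1\Big(\frac{\hat a}a-s_W\Big)+O_p(n^{-1}).$$

By (6), the first term has conditional mean $D$. We substitute (10), use $2a^2q_N-1=a^2$ and expand $1/\overline Y$. This yields

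$$\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}=\frac2\mu\Big\{\mathbb P_m\zeta+\frac{a^2q_ND_1}{b^2}(\hat b^2-b^2)\Big\}+O_p(n^{-1}).\tag{11}$$

Given the training sample, $\zeta$ is centred and has a bounded fourth moment. Part 1 follows.

In part 2, $\mathbf G$ is independent of $(\mathbf Y,\mathbf Z)$. Let $\mathrm{RSS}_Z$ be the residual sum of squares of $\mathbf Y$ on $(\mathbf 1,\mathbf Z)$. Then $\mathrm{RSS}=B\cdot\mathrm{RSS}_Z$, where $B$ has the Beta law with parameters $(N-p-1)/2$ and $(p-1)/2$, independently of $(\mathbf Y,\mathbf Z)$. Hence

$$\hat b^2-b^2=\frac1N\sum_{i=1}^N(2b\tilde Y_iZ_i-b^2Z_i^2-b^2)-(1-b^2)\Big(\frac B{E[B]}-1\Big)+O_p(n^{-1}).$$

The two terms are independent and asymptotically normal, and $N\,V[B/E[B]]=2(p-1)/(N-p-1)$. The summands have variance

$$4b^2-10b^4+4b^2E[\tilde Y^2(Z^2-1)]-4b^3E[\tilde Y(Z^3-3Z)].$$

We have $E[W^2-1|Z]=\rho_N^2(Z^2-1)$ and $E[W^3-3W|Z]=\rho_N^3(Z^3-3Z)$. The asymptotic variance of $\sqrt N(\hat b^2-b^2)$ is therefore the limit of $\Omega$.

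Given the training sample, the law of $\sqrt m\,\mathbb P_m\zeta$ converges in probability to a fixed normal law, by Lyapunov's theorem. The two terms of (11) are thus asymptotically independent and normal.

The limit is not degenerate. Indeed, $Y\ge0$ forces $b<1$, so the limit of $\Omega$ is positive. Also $a^2q_ND_1=E[H(Z)Z\phi(Z)]>0$. Finally, $\hat v_n/v_n\to1$ in probability, by the law of large numbers and the consistency of the plugged-in scalars. □

Hermite functions have been used in related lower bounds for Gaussian mixtures [15, 19]. The next lemma collects the properties that we need.

**Lemma A.3.** *Fix $q\in(0,1)$ and use the notation (8).*

*(a) $T^*Te_k=c_q\tau^ke_k$. In particular, the $Te_k$ are orthogonal and $\|Te_k\|_\phi^2=c_q\tau^k$.*

*(b) For every $C>0$, $\sup_ze^{C|z|}(|e_k(z)|+|e_k'(z)|)\le e^{o(k)}$ as $k\to\infty$. For odd $k$, $\int_{-1}^1e_k^2\ge ck^{-3}$.*

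*(c) Let $q<1/2$. Then $\lambda>\tau$, $f_k=0$ for even $k$, and $|f_k|\asymp k^{-3/4}\lambda^{k/2}$ for large odd $k$.*

*Proof.* We use Mehler's formula, valid for complex $|t|<1$:

$$\sum_kt^kh_k(x)h_k(y)=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big\{-\frac{(1+t^2)(x^2+y^2)-4txy}{2(1-t^2)}\Big\}.\tag{12}$$

We also use three classical facts: $|h_k|\le1$; $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$; and $|h_k'(0)|\asymp k^{1/4}$ for odd $k$.

(a) The kernel of $T^*T$ is the standard bivariate normal density with correlation $q$. We have $(1-\tau^2)/(1+\tau^2)=s$ and $2\tau/(1+\tau^2)=q$. By (12), this density equals $c_q\sum_k\tau^ke_k(z)e_k(z')$.

(b) Taking $x=y$ in (12) gives $h_k(x)^2\le C_t\,t^{-k}e^{-x^2(1-t)/(1+t)}$ for all $t\in(0,1)$. As $t$ can be arbitrarily close to one, this bound and the formula for $h_k'$ prove the first claim. For odd $k$, we have $|e_k'(0)|\ge c$ and $\|e_k''\|_\infty\le Ck$. Thus $|e_k(z)|\ge c|z|/2$ on an interval around zero with length of order $1/k$, which proves the second claim.

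(c) We have $s>\sqrt3/2$, so $\lambda>2-\sqrt3>\tau$. Differentiate (12) at $y=0$ and put $\ell=t^2\in(-1,1)$. This gives

$$x\exp\Big\{-\frac{1+\ell}{1-\ell}\,\frac{x^2}2\Big\}=\frac{\sqrt\pi}2(1-\ell)^{3/2}\sum_j\ell^jh_{2j+1}'(0)h_{2j+1}(x).$$

Now $f(z)=(2\pi)^{-1}\int_0^1ze^{-(1+u^2)z^2/2}du$. Its even coefficients therefore vanish, and

$$f_{2j+1}=C\,h_{2j+1}'(0)\int_0^1(1-\ell(u))^{3/2}\ell(u)^jdu,\qquad\ell(u):=\frac{s(1+u^2)-1}{s(1+u^2)+1}.$$

The function $\ell$ increases from $-\tau^2$ to $\lambda>\tau^2$, and $\ell'(1)>0$. The integral is thus of exact order $\lambda^j/j$. □

*Proof of Proposition 3.2.* Write $\kappa=\kappa(q_0)$. We have $\tau^K\asymp1/n$ and $\lambda^{K/2}\asymp n^{-\kappa}$. Note that $(T\psi)'=\sqrt{q_0}\,T\psi'$. Lemma A.3 and the formula for $h_k'$ give

$$\|g\|_\phi\le Cn^{1/2-\kappa},\qquad\|g'\|_\phi\le C\sqrt{\log n}\;n^{1/2-\kappa},\qquad\|g\|_\infty\le Cn.\tag{13}$$

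By Lemma A.2, $t:=(q_0/q_N)^{1/2}$ stays below a constant smaller than one, with probability tending to one. Let $W_i^0:=tW_i+\sqrt{1-t^2}\,\xi_i$. Given the training sample, $(Z_i,W_i^0)$ is standard bivariate normal with correlation $\sqrt{q_0}$.

*Plug-in error.* Expansion (10) does not require $q_N>1/2$. It shows that $\max_i|\hat W_i^0-W_i^0|\le\Delta:=n^{-1/2}\log n$ with probability tending to one. On this event,

$$|g(\hat W_i^0)-g(W_i^0)|\le\int_{-\Delta}^\Delta|g'(W_i^0+x)|\,dx.$$

By the Cauchy–Schwarz inequality, the right side has mean at most $2\Delta e^{\Delta^2/2}\|g'\|_\phi$. Also, (RC2) gives $\max_i|Y_i-\overline Y|=O_p(n^{\iota/2})$. Replacing $\hat W_i^0$ by $W_i^0$ therefore costs $O_p(n^{-\kappa+\iota})$. Replacing $Y_i-\overline Y$ by $\tilde Y_i$ then costs $O_p(n^{-1/2}\|g\|_\phi)=O_p(n^{-\kappa})$.

*Variance.* By Hölder's inequality, for every integer $j\ge2$,

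$$E[\tilde Y^2g(W^0)^2]\le M^{4j}\,\|g\|_\phi^{2-2/j}\,\|g\|_\infty^{2/j}.$$

Taking $j$ large and using (13), we see that $\mathbb P_m\tilde Yg(W^0)$ is within $O_p(n^{-\kappa+\iota})$ of its mean.

*Bias.* We have $\phi(z)E[g(W^0)|Z=z]=T^*g(z)=\sum_{k\le K}f_ke_k(z)$. Hence

$$D-E[\tilde Yg(W^0)]=\int(H-\mu)\sum_{k>K}f_ke_k\,dz.\tag{14}$$

Monotonicity of $H$, Jensen's inequality and (RC2) give $|H(z)-\mu|^j\,\Phi(-|z|)\le M^{j^2}$ for all $j\ge3$. The choice $j=\lceil|z|\rceil+3$ yields $|H(z)-\mu|\le Ce^{C|z|}$. By Lemma A.3(b) and (c), the absolute value of (14) is at most $\sum_{k>K}\lambda^{k/2}e^{o(k)}=n^{-\kappa+o(1)}$.

Division by $\overline Y=\mu+O_p(n^{-1/2})$ completes the proof. □

## Appendix B: Lower bounds

We first construct a prior under which the vector of indices is Gaussian given the design, up to a negligible error. For $\mathcal P_n$, the conditional law that we need is that of Zellner's $g$-prior [23]. That prior depends on the observed design and cannot be used directly. We reproduce it by randomising $\Sigma$ over the triangular group, whose use in minimax problems goes back to [14].

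**Lemma B.1.** *For each of the two classes, there is a prior on $(\Sigma,\theta_0,\varrho)$ with $\varrho>0$ and $E[(\varrho^2-1)^2]\le2/p$ that has the following property. Let $\mathbf X$ have $n$ independent $N(0,\Sigma)$ rows, and put $\mathbf Z^*:=\varrho\mathbf X\theta_0$. The law of $(\mathbf X,\mathbf Z^*)$ is within total variation distance $1/n$ of a law under which $\mathbf Z^*|\mathbf X\sim N(0,\Gamma)$, where:*

- *for $\mathcal P_n^\circ$, $\Sigma=I$, $\mathbf X$ is standard Gaussian and $\Gamma=\mathbf X\mathbf X^\intercal/p$;*
- *for $\mathcal P_n$ with $p<n$, $\Gamma$ is $n/p$ times the projection on the column space of $\mathbf X$, and this space is uniformly distributed.*

*Proof.* For $\mathcal P_n^\circ$, take $\varrho\theta_0\sim N(0,I/p)$.

For $\mathcal P_n$, let $\mathbf G=\mathbf Q\mathbf R$ be the QR decomposition of a standard Gaussian $n\times p$ matrix. By Bartlett's theorem, $\mathbf Q$ is uniform and independent of $\mathbf R$. The entries of $\mathbf R$ are independent, with $R_{jj}\sim\chi_{n-j+1}$ and $R_{jk}\sim N(0,1)$ for $k>j$.

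Let $U_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{n-j+1}$. Take these variables independent of each other and of $\mathbf G$. For $j=p,\dots,1$, define

$$\beta_j:=U_j\Big(1-\sum_{k>j}\beta_k^2\Big)^{1/2}.$$

Then

$$(\mathbf R\beta)_j=R_{jj}U_j\Big(1-\sum_{k>j}\beta_k^2\Big)^{1/2}+\sum_{k>j}R_{jk}\beta_k .$$

The product $R_{jj}U_j$ is standard normal. Hence $(\mathbf R\beta)_j$ is standard normal given the later rows of $\mathbf R$ and the later $U_k$. It follows that $\mathbf R\beta\sim N(0,I_p)$.

Set $\varrho:=\sqrt{n/p}\,\|\beta\|$. The variable $\|\mathbf G\beta\|^2$ has law $\chi_p^2$, and its law given $\beta$ is that of $\|\beta\|^2\chi_n^2$. Comparing two moments gives $E[\varrho^2]=1$ and $E[\varrho^4]\le1+2/p$.

The group of upper triangular matrices with positive diagonal is solvable, hence amenable. It therefore has Reiter's property [3]: for every compact set and every tolerance, there is a random element $A$ such that the laws of $RA$ and $A$ are within that tolerance in total variation, for all $R$ in the compact set. We can thus choose $A$, independent of $(\mathbf G,\beta)$, so that this distance averaged over $R=\mathbf R$ is at most $1/n$.

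Put $\Sigma:=A^\intercal A$, $\theta_0:=A^{-1}\beta/\|\beta\|$ and $\mathbf X:=\mathbf GA$. Then

$$(\mathbf X,\mathbf Z^*)=\big(\mathbf Q\mathbf RA,\ \sqrt{n/p}\,\mathbf Q\mathbf R\beta\big).$$

Conditioning on $(\mathbf Q,\mathbf R,\beta)$ shows that replacing the first component by $\mathbf QA$ changes the joint law by at most $1/n$. After this replacement, $\mathbf R\beta$ is independent of $(\mathbf Q,A)$, and the claim follows. □

We next specify the response. Fix $r_1\in(r,1)$, and then $\epsilon\in(0,1/2)$ such that $r_1\epsilon^2/(e^{\epsilon^2}-1)>r$. Put $\varsigma^2:=(1-r_1)/r_1$ and $\omega:=1/\log n$. Let $\Psi$ be the set of odd, continuously differentiable functions with $|\psi(z)|+|\psi'(z)|\le e^{-|z|}/4$. For $\psi\in\Psi$, generate $Y$ from $Z^*=\varrho Z$ as follows.

- With probability $1-\omega$, set $Y=\exp(\epsilon\sqrt{r_1}\,L)$, where $L=Z^*+\varsigma\xi$.
- With probability $\omega$, draw $Y\in\{1/2,3/2\}$, where the value $3/2$ has probability $1/2+\psi(Z^*)$.

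The resulting link is

$$H_{\psi,\varrho}(z)=(1-\omega)\exp\{\epsilon\sqrt{r_1}\,\varrho z+\epsilon^2(1-r_1)/2\}+\omega\{1+\psi(\varrho z)\}.$$

Since $\psi$ is odd, $\mu$ does not depend on $\psi$. Let $\bar P_\psi$ be the law of the sample after integration over the prior of Lemma B.1.

**Lemma B.2.** *For large $n$, every $\psi\in\Psi$ and $|\varrho-1|\le n^{-1/2}\log n$, this law satisfies (RC1)–(RC3) and $|\log(H_{\psi,\varrho}(z)/\mu)|\le1+|z|$. On this range, $\mathrm{Gi}_{Y,X}$ and $\mathrm{GE}_d$ depend only on $(\psi,\varrho)$ and are Lipschitz in $\varrho$, uniformly in $\psi$ and $n$.*

*Proof.* We have $H_{\psi,\varrho}'(z)\ge\varrho\{(1-\omega)\epsilon\sqrt{r_1}-\omega\}e^{-\varrho|z|}>0$. Uniformly in $(\psi,\varrho)$,

$$\mu\to e^{\epsilon^2/2},\qquad\sigma^2\to e^{\epsilon^2}(e^{\epsilon^2}-1)>\epsilon^2,\qquad R^2\to\frac{r_1\epsilon^2}{e^{\epsilon^2}-1}>r.$$

In the first component, $\log Y$ is centred normal with standard deviation at most $2\epsilon<1$. Therefore

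$$E[|Y-1|^k]^{1/k}\le2\epsilon\,E[e^{2k|\xi|}]^{1/k}+\omega^{1/k}\le4\epsilon e^{2k}+\omega^{1/k}.$$

For large $n$ we have $\omega\le\min_k2^{k^2}\epsilon^k$, so that $\omega^{1/k}\le2^k\epsilon$ for all $k$. Hence $E[|\tilde Y|^k]^{1/k}\le10e^{2k}\sigma\le20^k\sigma$ for $k\ge3$.

The bound on $\log(H_{\psi,\varrho}/\mu)$ is read from the formula for the link. The Lipschitz property follows by differentiation under the integral, since $|\partial_\varrho H_{\psi,\varrho}(z)|\le C|z|e^{|z|}$. □

**Lemma B.3.** *Fix $q_1\in(q_*(\gamma,r_1),1)$ and define $T$ with $q=q_1$. If $\psi=\psi_n\in\Psi$ satisfies $\|T\psi\|_\phi^2\le C/n$, then the total variation distance between $\bar P_\psi$ and $\bar P_0$ tends to zero.*

*Proof.* The responses are generated from $\mathbf Z^*$ alone. By Lemma B.1, we may thus assume that $\mathbf Z^*|\mathbf X\sim N(0,\Gamma)$. Let $J$ be the set of observations drawn from the second component. It is independent of $(\mathbf X,\mathbf Z^*)$, and revealing it can only increase the distance.

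Define $L_i=Z_i^*+\varsigma\xi_i$ for every $i$. Given $(\mathbf X,J,L_{J^c})$, the vector $\mathbf Z_J^*$ is Gaussian with covariance

$$C_J=\big\{[(\Gamma+\varsigma^2I)^{-1}]_{JJ}\big\}^{-1}-\varsigma^2I.$$

We claim that

$$\frac1n\operatorname{tr}(\Gamma+\varsigma^2I)^{-1}\xrightarrow{p}\frac1{\varsigma^2+1-q_*(\gamma,r_1)}.\tag{15}$$

For $\mathcal P_n$, the limit is $\gamma/(\gamma^{-1}+\varsigma^2)+(1-\gamma)/\varsigma^2$, which agrees with (15) by (3). For $\mathcal P_n^\circ$, use the Marchenko–Pastur limit in the proof of Lemma A.2, with ratio $\gamma$ and $\nu=\gamma\varsigma^2$. It gives $t/\varsigma^2=r_1/\{1-r_1q^\circ(\gamma,r_1)\}$, which again agrees with (15).

The matrix $\Gamma$ is orthogonally invariant in law, with $\|\Gamma\|=O_p(1)$ and $\operatorname{tr}\Gamma/n=1+O_p(1/n)$. As $|J|/n\to0$ in probability, Lemma A.1 and (15) give $\|C_J-\{1-q_*(\gamma,r_1)\}I\|=o_p(1)$. Lemma A.1 and a union bound also control the diagonal of $\Gamma$. Hence the event

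$$|J|\le2\omega n,\qquad C_J\succeq(1-q_1)I,\qquad\max_i|\Gamma_{ii}-1|\le1/\log n$$

has probability tending to one. It depends only on $(\mathbf X,J)$.

On this event we can write $\mathbf Z_J^*=\sqrt{q_1}\,\mathbf w+\sqrt{1-q_1}\,\boldsymbol\xi'$, where $\boldsymbol\xi'$ is standard Gaussian and independent of $(L_{J^c},\mathbf w)$ given $(\mathbf X,J)$. We reveal $\mathbf w$ too. The law of $(\mathbf X,J,L_{J^c},\mathbf w)$ does not depend on $\psi$. Given these variables, the $Y_i$ with $i\in J$ are independent, and each equals $3/2$ with probability $1/2+T\psi(w_i)$. The Kullback–Leibler divergence between the two hypotheses, given $(\mathbf X,J)$, is therefore at most

$$4\sum_{i\in J}E\big[T\psi(w_i)^2\,\big|\,\mathbf X,J\big].$$

Given $(\mathbf X,J)$, the variable $w_i$ is centred normal with variance $(\Gamma_{ii}-1+q_1)/q_1=1+O(1/\log n)$. Its density is at most $C\phi$ on $|w|\le2\sqrt{\log n}$, and its remaining mass is at most $1/n$. Each summand is thus at most $C/n$. The divergence is at most $C\omega\to0$, and Pinsker's inequality concludes the proof. □

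*Proof of Theorem 2.1.* The upper bounds follow from Theorem 3.1 and Proposition 3.2, on taking $\eta$ small and $q_0$ close to $q_*$. The two forms of the condition $q_*>1/2$ follow from (3) and (4).

We first prove that $\delta_n\ge cn^{-1/2}$ in all cases. Fix $\Sigma=I$ and $\theta_0$, and take $\omega=0$ and $\varrho=1$ in the model above. The proof of Lemma B.2 shows that this law belongs to the class. Here $\log Y|X\sim N(\epsilon\sqrt{r_1}Z,\epsilon^2(1-r_1))$ and $\mathrm{Gi}_{Y,X}=2\Phi(\epsilon\sqrt{r_1/2})-1$. Replacing $\epsilon$ by $\epsilon-c/\sqrt n$ changes the coefficient by an amount of order $c/\sqrt n$. The divergence between the two samples is $O(c^2)$. Le Cam's two-point bound, with $c$ small, gives the claim. This settles the cases $q_*\ge1/2$.

Now let $q_*<1/2$. Choose $r_1$ and $q_1$ with $q_*(\gamma,r_1)<q_1<1/2$, and evaluate (8) at $q_1$. Let $k$ be the smallest odd integer with $\tau^k\le1/n$, and set

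$$\psi:=\frac{e_k}{4B_k},\qquad B_k:=\max\Big\{1,\ \sup_ze^{|z|}\big(|e_k(z)|+|e_k'(z)|\big)\Big\}.\tag{16}$$

Then $\psi\in\Psi$. By Lemma A.3, $B_k=n^{o(1)}$ and $\|T\psi\|_\phi^2\le C/n$. At $\varrho=1$, the explained Gini coefficients under $\psi$ and under $0$ differ by

$$\Delta_n=\frac{2\omega}\mu\Big|\int\psi f\Big|=\frac{\omega|f_k|}{2\mu B_k}=n^{-\kappa(q_1)+o(1)}.$$

With prior probability tending to one, $|\varrho-1|\le n^{-1/2}\log n$. By Lemma B.2, the law then belongs to the class, and its coefficient is within $Cn^{-1/2}\log n=o(\Delta_n)$ of the value at $\varrho=1$.

An estimator whose error exceeds $\Delta_n/4$ with probability at most $\alpha+o(1)$ would thus give a test of $\bar P_0$ against $\bar P_\psi$ with total error at most $2\alpha+o(1)<1$. This contradicts Lemma B.3. Hence $\delta_n\ge\Delta_n/4$ for large $n$. Letting $r_1\downarrow r$ and $q_1\downarrow q_*$ completes the proof. □

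*Proof of Theorem 2.2.* Use the prior for $\mathcal P_n^\circ$. Take any $r_1\in(r,1)$ and $q_1\in(q^\circ(\gamma,r_1),1)$, and define $\psi$ by (16). Lemma B.3 applies to both $\psi$ and $-\psi$.

The function $\varphi_d$ is convex, and its second derivative is bounded below on compact subsets of $(0,\infty)$. At $\varrho=1$, Lemma A.3(b) therefore gives

$$\mathrm{GE}_d(\psi)+\mathrm{GE}_d(-\psi)-2\,\mathrm{GE}_d(0)\ge c\,\omega^2\int_{-1}^1\psi^2\ge n^{-o(1)}.$$

So one of $\mathrm{GE}_d(\pm\psi)$ differs from $\mathrm{GE}_d(0)$ by at least $n^{-o(1)}$. Lemma B.2 and the testing argument above finish the proof. □

## Appendix C: Proofs for non-Gaussian covariates

We use three normal approximation bounds. Consider a sum of independent centred vectors in dimension one or two, standardised to have identity covariance. Let $\Lambda$ be the sum of the third absolute moments of the standardised summands. In dimension one, the Kolmogorov distance to the normal law is at most $C\Lambda$ by the Berry–Esseen theorem, and so is the Wasserstein distance $W_1$ [11]. In dimension two, the probability of any convex set is within $C\Lambda$ of its Gaussian value [2].

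*Proof of Theorem 4.1.* We may assume that $0\le H\le M$ on $\mathbb R$. Then $H=\int_0^M\mathbb 1\{H>y\}dy$ is a mixture of indicators of half-lines. Let $\beta:=E[\tilde YX]$, so that $c\le b=\theta_0^\intercal\beta\le\|\beta\|\le\sigma$. By independence and the Berry–Esseen theorem,

$$|\beta_j|=\big|E[X^j\{H(Z)-H(Z-\theta_{0,j}X^j)\}]\big|\le M^2\sup_tP(|Z-t|\le M|\theta_{0,j}|)\le C(|\theta_{0,j}|+n^{-1/2}).$$

Hence $\sum_j|\beta_j|^3\le Cn^{-1/2}$. Put $Z':=X^\intercal\beta/\|\beta\|$. The rearrangement inequality gives

$$\|\beta\|=E[H(Z)Z']\le\int_0^1H(F_Z^{-1}(u))F_{Z'}^{-1}(u)\,du\le b+M\,W_1(Z,Z')\le b+Cn^{-1/2}.\tag{17}$$

Let $\bar\beta:=N^{-1}\sum_i\tilde Y_iX_i$ on the training sample. Then $\|\hat C-\bar\beta\|=O_p(n^{-1/2})$. In $\|\bar\beta\|^2$, the diagonal terms sum to $p\sigma^2/N+O_p(n^{-1/2})$, because $V[\|X\|^2]\le Cp$. The remaining terms have mean $(1-1/N)\|\beta\|^2$ and variance $O(1/N+p/N^2)$, because $E[\tilde Y^2XX^\intercal]\preceq M^2I$. Also $E|\bar\beta_j-\beta_j|^3\le Cn^{-3/2}$. With (17), we obtain

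$$\|\hat C\|^2=b^2+\frac{p\sigma^2}N+O_p(n^{-1/2}),\qquad\theta_0^\intercal\hat C=b+O_p(n^{-1/2}),\qquad\sum_j|\hat C_j|^3=O_p(n^{-1/2}).$$

Let $W:=X^\intercal\hat C/\|\hat C\|$. Its squared correlation $q_N$ with $Z$ satisfies $\hat q=q_N+O_p(n^{-1/2})$ and $q_N\ge r/(r+\gamma_\eta)-o_p(1)$. As $\gamma_\eta<r$, the scale $a=(2q_N-1)^{-1/2}$ is bounded with probability tending to one, and $\hat a=a+O_p(n^{-1/2})$. Chebyshev's inequality on the validation sample then gives

$$\widehat{\mathrm{Gi}}_{Y,X}=\frac2\mu\,C[Y,\Phi(aW)]+O_p(n^{-1/2}).$$

For a half-line $A$, or for $A=\mathbb R$, we have $E[\mathbb 1\{Z\in A\}\Phi(aW)]=P(Z\in A,\ aW-\xi>0)$. The covariance matrix of $(Z,aW-\xi)$ has determinant at least one and bounded trace. We split $\xi$ into arbitrarily many independent Gaussian summands and apply the bivariate bound. By (6), the probability equals $\int_A\Phi\phi+O_p(n^{-1/2})$, uniformly in $A$. The same holds with $Z$ in place of $aW$.

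Integrating over the level sets of $H$ gives $C[Y,\Phi(aW)]=C[Y,\Phi(Z)]+O_p(n^{-1/2})$. Since $\sup|F_Z-\Phi|\le Cn^{-1/2}$, the result follows. □

*Proof of Proposition 4.2.* We use moment matching, in the manner of [17]. Fix an integer $d$ with $1/(1+3/d^2)>r$. If a type has mean $x\in[0,1]$, let $Y$ be the unbiased random rounding of $x$ to an adjacent multiple of $1/d$. Its conditional variance is at most $1/(4d^2)$.

Draw the $p$ means independently, either from the uniform law or from a discrete law $F$. The law $F$ is the Gauss–Legendre quadrature rule with $k=\lceil\log n\rceil$ nodes in each of the $d$ cells. The two laws integrate in the same way every function that is a polynomial of degree less than $2k$ on each cell. In particular, they have the same mean and variance, and both priors give probability $1-o(1)$ to $\mathcal T_n$.

The likelihood of $j$ observations from one type is such a function when $j<2k$. The probability that some type is observed at least $2k$ times is at most $p(n/p)^{2k}/(2k)!\to0$. The two mixtures are therefore at total variation distance $o(1)$.

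The Gini coefficient of a law $G$ on $[0,1]$ with mean $1/2$ is $2\int G(1-G)$. Because two moments match,

$$\int_0^1x(1-x)\,dx-\int_0^1F(1-F)\,dx=\int_0^1(F(x)-x)^2dx\ge\frac1{12(kd+1)^2}.$$

The inequality holds because $F$ is constant on each of $kd+1$ intervals. Under either prior, $\mathrm{Gi}_{Y,X}$ is within $O_p(p^{-1/2})$ of the Gini coefficient of the law of the means. The testing argument of Appendix B concludes the proof. □
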